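# Two Value Functions Suffice for Optimal Generalization in Relational MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a relational Markov decision process can solve a linear program over a few sampled worlds and reuse the resulting class-based value function in other worlds. Guestrin, Koller, Gearhart and Kanodia stated that polynomially many sampled worlds suffice to match the linear program over all worlds, with a bound that is quadratic in the inverse accuracy $1/\varepsilon$ and quartic in the horizon. We determine the optimal number of worlds. Our planner keeps *two* class-based value functions, uses the one with the smaller expected initial value in each new world, and clips it to the range of possible values. With $k$ parameters, horizon $H$ and at most $N$ objects per world, it needs $O(NH(k+\ln(1/\delta))/\varepsilon)$ worlds, with no bound on the weights and no assumption that the approximation is exact. The result extends to every distribution of world sizes with finite mean, and for each we prove a lower bound that matches up to a constant factor. Both changes to the output are necessary. A single function requires $\Omega(kH^2/\varepsilon^2)$ worlds, and a single unclipped function can require exponentially many, so the original theorem does not hold as stated.

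## 1 Introduction

An agent that meets many environments built from the same kinds of objects should not have to plan afresh in each. Guestrin, Koller, Gearhart and Kanodia [17] (GKGK hereafter) formalized this idea with *relational MDPs*. They approximate the value of a state by a sum of terms, one per object, with parameters shared within each class. Ideally, the parameters would come from a linear program (LP) containing every possible world. In practice, the LP contains only a sample of worlds.

The main theorem of GKGK concerns the size of this sample. Write $H=1/(1-\gamma)$ for the horizon, and suppose that the number of objects has a fixed exponential tail. For an additional error of $\varepsilon R_{max}$, their explicit bound [17, Theorem A.2] asks for a number of worlds of order at least
$$\frac{H^4}{\varepsilon^2}\Big(k\ln\frac H\varepsilon+\ln\frac1\delta\Big).$$
We show that, under the same assumption and against the same benchmark,
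$$O\Big(\frac H\varepsilon\,\ln\frac H\varepsilon\,\Big(k+\ln\frac1\delta\Big)\Big)$$
worlds suffice. This order is optimal, including the logarithm.

The improvement cannot come from a better analysis of the same LP. Two parameter vectors may be almost tied on average while being good in different worlds, and deciding between them takes of order $1/\varepsilon^2$ samples. But the planner need not decide. Feasible solutions of the LP overestimate the optimal value, so in each world the smaller of two estimates is the better one. If two sampled solutions disagree substantially, this choice gains enough to pay for the sampling error. If they nearly agree, we show that the sampling error was already small.

The main technical step is a uniform deviation inequality for linear functions that has no logarithmic loss and needs no bound on the weights. The weights of the ideal solution can be exponentially large, even when every world has at most three objects.

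## 2 Relational MDPs and Class-Based Value Functions

We recall the parts of the model of [17] that we need. A *world* $\omega$ specifies $\sharp[\omega]\ge1$ objects, their classes, and the links between them. The schema turns each world into a finite MDP with discount factor $\gamma$, initial distribution $P^0_\omega$ and optimal value function $\mathcal V^*_\omega$. Worlds are drawn from an unknown distribution $P$, and the *possible* worlds form its countable support $\Omega$. We assume only that $E[\sharp]<\infty$.

Each object earns a reward in $[0,R_{max}]$ per step. (Signed rewards reduce to this case by adding a constant per object.) Hence
$$0\le\mathcal V^*_\omega\le B_\omega:=\sharp[\omega]\,H R_{max}.$$

A *class-based value function* has one parameter for each class and each assignment to the scope of that class. With these $k$ parameters collected in a vector $w$, it is
$$\mathcal V^w_\omega(s)=w\cdot\phi_\omega(s),$$
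where $\phi_\omega(s)$ counts the objects with each class and assignment. Its expected initial value is $w\cdot c_\omega$, where $c_\omega=\sum_sP^0_\omega(s)\phi_\omega(s)$.

Let $F_\omega$ be the polyhedron of vectors $w$ satisfying
$$\mathcal V^w_\omega(s)\ge R_\omega(s,a)+\gamma\sum_{s'}P_\omega(s'\mid s,a)\,\mathcal V^w_\omega(s')\qquad\text{for all }s,a .$$
The vector with all entries $HR_{max}$ lies in every $F_\omega$. By monotonicity of the Bellman operator,
$$w\in F_\omega\quad\Longrightarrow\quad\mathcal V^w_\omega\ge\mathcal V^*_\omega\ge0.\tag{1}$$

Error is measured as in [17]:
$$\operatorname{err}(\mathcal V)=\|\mathcal V^*-\mathcal V\|_{1,P_\Omega}=\sum_{\omega,s}P(\omega)P^0_\omega(s)\,|\mathcal V^*_\omega(s)-\mathcal V_\omega(s)|.$$
The benchmark $\widehat{\mathcal V}=\mathcal V^{\hat w}$ solves the LP over all possible worlds: it minimizes $E[w\cdot c_\omega]$ over $\bigcap_{\omega\in\Omega}F_\omega$. Our upper bounds use only that $\hat w$ lies in this intersection.

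Finally, to *clip* a value function is to replace each value $\mathcal V_\omega(s)$ by the nearest point of $[0,B_\omega]$. Clipping never increases the error.

## 3 Limits of a Single Value Function

A *planner* is any rule, possibly randomized, that knows the schema and maps $m$ independent worlds from $P$ to a value function. We place no limit on its running time.

**Theorem 3.1** *Let $k$ be a positive multiple of 4. There is a schema with $k$ parameters such that the following hold for every planner that outputs one class-based value function $\mathcal V$.*

*(a) If $m\le2^{k/2-2}$, there is a distribution on worlds with at most three objects for which $\operatorname{err}(\widehat{\mathcal V})=0$, while $\operatorname{err}(\mathcal V)\ge\gamma HR_{max}/2$ with probability at least $1/4$.*

*(b) If $m\ge k/4$, there is a distribution on worlds with at most two objects for which, even after $\mathcal V$ is clipped,*
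$$E[\operatorname{err}(\mathcal V)]\ge\operatorname{err}(\widehat{\mathcal V})+\frac{\gamma HR_{max}}{32}\sqrt{\frac km}.$$

**Proof:** See Appendix B. ∎

Part (a) contradicts Theorem 5.1 of [17] as stated: take $\gamma=1/2$, $\varepsilon=1/4$, $\delta=1/5$ and $k$ large. The proof there bounds $|\mathcal V^w_\omega|$ by $B_\omega$ for all $w$, which the LP does not enforce. Part (b) shows that repairing this point cannot remove the factor $1/\varepsilon^2$. Its proof is built from the following example.

**Example 3.2** *There are two classes and three worlds. Apart from the immediate reward, a lone object of either class is worth 0, and a world with one object of each class is worth 1. The LP must charge this unit to the two classes, and it charges the class that is less often alone. Finding that class is a hard estimation problem when the two frequencies are close. A planner that keeps both solutions, and uses the smaller in each world, makes no error at all.* ∎

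## 4 Finding a Generalized Pair

A pair $(w,w')$ defines a value function $\widetilde{\mathcal V}$ as follows. In world $\omega$, take whichever vector has the smaller inner product with $c_\omega$, and clip its class-based value function. The choice is made once per world and involves no planning.

### 4.1 LP formulation

Fix an integer $N\ge1$, and call a world *small* if $\sharp[\omega]\le N$. Only small worlds enter our LPs. Given samples $S$ and $\mathcal D_0$, consider
$$\begin{array}{ll}\text{Minimize:}&\sum_{\text{small }\omega\in S}\,w\cdot c_\omega;\\[2pt] \text{Subject to:}&w\in F_\omega\quad\text{for all small }\omega\in S\cup\mathcal D_0.\end{array}\tag{2}$$
This is the sampled LP of GKGK with extra worlds $\mathcal D_0$ that supply only constraints, so their factored solution methods apply. It is feasible, and by (1) its objective is bounded below. Let $w_S$ be the optimal solution of least Euclidean norm.

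Put $B=NHR_{max}$, and define
$$f_w(\omega)=\frac{w\cdot c_\omega}{B}\,\mathbf 1(\omega\text{ is small}),\qquad Y_w=\min\{1,\max\{0,f_w\}\}.$$
We call $Y_w$ the *score* of $w$. The algorithm is given in Fig. 1.

> 1. **Splitting the sample.** Let $r=\lceil4\ln(10/\delta)\rceil$ and $\ell=2\lfloor m/(208r)\rfloor$. Form disjoint samples $\mathcal D_0,\dots,\mathcal D_3$ of $26r\ell$ worlds each. Cut each of $\mathcal D_1$ and $\mathcal D_2$ into $26r$ blocks of size $\ell$. (If $\ell=0$, output any pair.)
> 2. **Computing candidates.** Compute $w_S$ for every $S$ that is a union of $r$ blocks of $\mathcal D_1$, or of $r$ blocks of $\mathcal D_2$.
> 3. **Selecting a pair.** Output the candidates $w,w'$, possibly equal, that minimize the average over $\mathcal D_3$ of $\frac12(Y_w+Y_{w'})-\frac14|Y_w-Y_{w'}|$.

Figure 1: The planner of Theorem 4.1.

### 4.2 Sampling worlds

Throughout, $C$ denotes a universal constant whose value may change between occurrences.

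**Theorem 4.1** *For every relational MDP, distribution $P$, integers $N,m\ge1$ and $\delta\in(0,1)$, the pair computed in Fig. 1 satisfies*
$$\|\mathcal V^*-\widetilde{\mathcal V}\|_{1,P_\Omega}\le\|\mathcal V^*-\widehat{\mathcal V}\|_{1,P_\Omega}+HR_{max}\Big(CN\,\frac{k+\ln(1/\delta)}m+E\big[\sharp\,\mathbf 1(\sharp>N)\big]\Big)\tag{3}$$
*with probability at least $1-\delta$. The number of LPs solved is polynomial in $1/\delta$ and independent of all other parameters.*

**Proof:** See Appendix A. ∎

GKGK assume that $P(\sharp=n)\le\kappa_\sharp e^{-\lambda_\sharp n}$. Since $n\le e^{\lambda_\sharp n/2}/\lambda_\sharp$, the expectation in (3) is then at most $2\kappa_\sharp\lambda_\sharp^{-2}e^{-\lambda_\sharp N/2}$. The additional error is therefore at most $\varepsilon R_{max}$ when
$$N=\max\Big\{1,\Big\lceil\frac2{\lambda_\sharp}\ln\frac{4\kappa_\sharp H}{\lambda_\sharp^2\varepsilon}\Big\rceil\Big\},\qquad m\ge\frac{CNH}{\varepsilon}\Big(k+\ln\frac1\delta\Big).$$
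This is the bound announced in the introduction.

For an arbitrary distribution of sizes, define
$$\Gamma(p)=\max\big\{E[\sharp\,h]\ :\ h:\Omega\to[0,1],\ E[h]\le p\big\},$$
the contribution to $E[\sharp]$ of the largest $p$-fraction of worlds. This function is nondecreasing and concave, and it tends to 0 with $p$.

Let $p=(k+\ln(1/\delta))/m$. If $p<1$, let $N$ be the least integer with $P(\sharp>N)\le p$. Then both $Np$ and $E[\sharp\,\mathbf 1(\sharp>N)]$ are at most $\Gamma(p)$, so (3) gives
$$\operatorname{err}(\widetilde{\mathcal V})\le\operatorname{err}(\widehat{\mathcal V})+CHR_{max}\,\Gamma\Big(\frac{k+\ln(1/\delta)}m\Big).\tag{4}$$
For $p\ge1$, (4) holds for every clipped function.

We next show that (4) is optimal. Some restriction on the output is needed, since a planner could ignore its sample and solve each new world exactly. Call a value function *count-based* if it depends on $(\omega,s)$ only through $\phi_\omega(s)$ and $c_\omega$. This includes our pairs, as well as minima, medians and averages of any number of class-based functions, clipped or not.

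**Theorem 4.2** *Let $k\ge4$ be even, $m\ge1$ and $0<\delta\le1/8$, and fix any distribution of sizes with finite mean. There is a schema with $k$ parameters such that, for every planner with count-based output, some $P$ with this size distribution has $\operatorname{err}(\widehat{\mathcal V})=0$, while the planner's error is at least*
$$\frac{\gamma HR_{max}}{256}\,\Gamma\Big(\frac{k+\ln(1/\delta)}m\Big)$$
*with probability greater than $\delta$.*

**Proof:** See Appendix B. ∎

For $\gamma\ge1/2$, this matches (4) up to a universal constant.

### 4.3 Using fewer linear programs

The enumeration in Step 2 serves only to obtain the optimal dependence on $\delta$. Much cheaper planners achieve the same dependence on the other parameters.

**Theorem 4.3** *(a) Split the sample into equal parts $\mathcal D_0,S_1,S_2$, and output $(w_{S_1},w_{S_2})$. Then (3) holds in expectation, with $k$ in place of $k+\ln(1/\delta)$.*

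*(b) In Fig. 1, let each $\mathcal D_i$ be a quarter of the sample. Cut $\mathcal D_1\cup\mathcal D_2$ into $T=1+\lceil52\ln(156/\delta)\rceil$ equal parts $S_1,\dots,S_T$, and use only the candidates $w_{S_1},\dots,w_{S_T}$. Then (3) holds with probability at least $1-\delta$, with $k\ln(2/\delta)$ in place of $k+\ln(1/\delta)$.*

*In both cases, sizes are rounded down to even integers.*

**Proof:** See Appendix A. ∎

## 5 Discussion and Conclusions

We have determined, up to a constant factor, how many sampled worlds are needed to match the class-based LP over all worlds. Two value functions attain this number, one cannot, and more than two do not improve it in the worst case.

Several lines of work study sampled LPs. De Farias and Van Roy [13] obtain a constraint count of order $\varepsilon^{-1}(k\ln\varepsilon^{-1}+\ln\delta^{-1})$, given the exact objective, an idealized sampling distribution and a bounding set for the weights. Scenario optimization [11] bounds the probability of a violated constraint without the logarithm, again for a known objective. When the objective is sampled, the bounds for the smoothed LP [14] and for stochastic convex optimization [12] assume a bounded domain and scale as $\varepsilon^{-2}$. The bounds of [18] rest on geometric conditions on the retained constraints. We know of no earlier $\varepsilon^{-1}$ bound in which both objective and constraints are sampled and the weights are unrestricted. As far as we recall, the restriction to small worlds already appears in Guestrin's thesis [16].

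The closest precedent for our use of a pair is the work of Bhaskara *et al.* [6]. They show that taking the better of two perturbed solutions gives regret independent of time in online linear optimization. Their feasible set is known and bounded, and their regret is $O(d^2\ln d)$ for actions and costs in $[-1,1]^d$. Gains from disagreement also underlie fast rates with abstention [9] and the aggregation rules of [4; 19], on which Step 3 is modeled. Independent runs of one learner are combined in [2]. In regression without assumptions on the covariates, linear outputs are known to fail [21] and truncation is known to help [20]. Theorem 3.1(a) is an analogue for count features.

Our proofs borrow three techniques. Lemma A.2 is a known type of scenario bound, proved by the block argument of [8]. Lemma A.4 uses localized PAC-Bayesian smoothing [5], together with the forward and reverse martingale argument of [1]. The convexity used in Lemma A.3 is an instance of a theorem of Campi and Gronchi [10], and we prove it directly.

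Some limitations remain. Like the theorem of GKGK, ours bound the error of a value function, and not the loss of its greedy policy. Each LP is tractable only when the sampled worlds have suitable factored structure, and the choice of $N$ uses knowledge of the tail of the size distribution. Our constants are large, and our bound on the number of LPs in Fig. 1 is $O(\delta^{-20})$. We do not know whether the optimal sample size can be reached with a number of LPs polynomial in $\ln(1/\delta)$.

## A Proofs of Theorems 4.1 and 4.3

**Notation:**

- $Pg$ is the expectation of $g$ under $P$, and $P_Sg$ is its average over a sample $S$.
- $\hat f=f_{\hat w}$ and $\mu=P\hat f$. By (1), $\hat f\ge0$.
- $Y_S$ is the score of $w_S$.
- $\operatorname{viol}(w)=P(\omega\text{ is small and }w\notin F_\omega)$.
- $J_\beta(Y,Y')=\frac12(Y+Y')-\beta|Y-Y'|$, so that $J_{1/2}(Y,Y')=\min(Y,Y')$.
- $x$ is an arbitrary positive number.

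Besides the Chernoff and Pinsker inequalities [7], the appendices use three published results.

- *Helly's theorem.* A finite family of convex sets in $\mathbb R^k$ with empty intersection has a subfamily of at most $k+1$ sets with empty intersection.
- *Prékopa's theorem.* Marginals of log-concave functions are log-concave.
- *Feige's inequality* [15]. If $Z_1,\dots,Z_n$ are independent and nonnegative with means at most 1, then $\sum_i Z_i<\sum_i E[Z_i]+1$ with probability at least $1/13$.

### A.1 Reduction to scores

**Lemma A.1** *The value function of any pair $(w,w')$ satisfies*
$$\operatorname{err}(\widetilde{\mathcal V})-\operatorname{err}(\widehat{\mathcal V})\le B\big(P\min(Y_w,Y_{w'})-\mu+2\operatorname{viol}(w)+2\operatorname{viol}(w')\big)+HR_{max}E[\sharp\,\mathbf 1(\sharp>N)].$$

**Proof:** In a world that is not small, the error of $\widetilde{\mathcal V}$ is at most $B_\omega$, and that of $\widehat{\mathcal V}$ is nonnegative.

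In a small world, let $v=\sum_sP^0_\omega(s)\mathcal V^*_\omega(s)\in[0,B]$. By (1), the error of $\widehat{\mathcal V}$ is $B\hat f(\omega)-v$. If $w,w'\in F_\omega$, then $\widetilde{\mathcal V}_\omega$ is at least $\mathcal V^*_\omega$, and is at most both $B$ and the selected unclipped function. Its error is therefore at most $B\min(Y_w,Y_{w'})(\omega)-v$. Otherwise, its error is at most $B\le2B-v$. Averaging over worlds gives the claim. ∎

**Lemma A.2** *Fix $S$, and let $\mathcal D_0$ consist of $n$ independent worlds. With probability at least $1-e^{-x}$, $\operatorname{viol}(w_S)\le(6k+4x)/n$.*

**Proof:** We may assume $n\ge2k$. Consider the vectors that satisfy the constraints from $S$ and are preferred to $w_S$: they have a smaller objective, or the same objective and a smaller norm. These form a convex set $K$, which misses the intersection of the constraint sets from $\mathcal D_0$. Those constraint sets all contain $w_S$. By Helly's theorem, at most $k$ of them already have an intersection that misses $K$. Any part of $\mathcal D_0$ containing these worlds yields the same solution $w_S$.

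Cut $\mathcal D_0$ in advance into $2k$ pieces, each of size at least $n/(4k)$. For a set $I$ of $k$ pieces, let $w^I$ be the solution that uses $S$ and only those pieces. Then $w_S=w^I$ for some $I$, and this $w^I$ satisfies the constraints of the remaining worlds, of which there are at least $n/4$.

For fixed $I$, the probability that $w^I$ does so while $\operatorname{viol}(w^I)>(6k+4x)/n$ is at most $e^{-3k/2-x}$. There are at most $4^k\le e^{3k/2}$ choices of $I$. ∎

### A.2 A uniform deviation inequality

Let $U$ be a $d$-dimensional vector space of real functions on $\Omega$. Fix a Euclidean norm on $U$ and a number $\tau>0$. For a list $A$ of worlds, define the norm
$$G_A(\xi)=\tau\|\xi\|+\sum_{\omega\in A}|\xi(\omega)|.$$
Let $\pi_A$ be the probability density on $U$ proportional to $e^{-G_A}$, and put
$$q_A(\omega)=1-E_{\xi\sim\pi_A}\,e^{-|\xi(\omega)|}\in[0,1].$$

**Lemma A.3** *Let $A=(\omega_1,\dots,\omega_t)$, and let $A_{-i}$ omit the $i$th entry. Then $\sum_iq_{A_{-i}}(\omega_i)\le d$.*

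**Proof:** We first note that a linear functional $X$ of a symmetric log-concave random vector satisfies $E[X^2]\le2(E|X|)^2$. This is trivial if $X=0$. Otherwise, by Prékopa's theorem, $|X|$ has a log-concave density on $[0,\infty)$, and hence a log-concave tail function $\bar F$ with $\bar F(0)=1$. Thus $\bar F(y+z)\le\bar F(y)\bar F(z)$. Integrating over $y,z\ge0$ gives $E[X^2]/2\le(E|X|)^2$.

Fix $i$, and for $y\ge0$ let
$$Z(y)=\int_U\exp\big(-G_{A_{-i}}(\xi)-y|\xi(\omega_i)|\big)\,d\xi.$$
The integrand is symmetric and log-concave, so the inequality above gives $ZZ''\le2(Z')^2$. Hence $1/Z$ is convex, and $1/Z(0)\ge1/Z(1)+Z'(1)/Z(1)^2$. Multiplying by $Z(1)$ and rearranging,
$$q_{A_{-i}}(\omega_i)=1-\frac{Z(1)}{Z(0)}\le-\frac{Z'(1)}{Z(1)}=E_{\pi_A}|\xi(\omega_i)|.$$
The sum over $i$ is at most $E_{\pi_A}G_A$. This equals $d$, as we see by differentiating $\int e^{-yG_A}=y^{-d}\int e^{-G_A}$ at $y=1$. ∎

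**Lemma A.4** *For each $\omega$, let $\psi_\omega:\mathbb R\to[-1,1]$ be 1-Lipschitz with $\psi_\omega(0)=0$. Write $\psi(u)$ for the function $\omega\mapsto\psi_\omega(u(\omega))$. Let $S$ consist of an even number of independent worlds, and let $0<\eta\le1/2$. With probability at least $1-6e^{-x}$, every $u\in U$ satisfies*
$$(P-P_S)\psi(u)\le2\eta\,P_S|u|+\frac{136(d+x)}{\eta^2|S|}.$$

**Proof:** Split $S$ into halves $S'=(\omega_1,\dots,\omega_n)$ and $S''$. We build a smoothing distribution from $S'$ and apply it to $S''$.

*Step 1: choosing the distribution.* Write $q_t=q_{(\omega_1,\dots,\omega_t)}$ and $X_t=q_{t-1}(\omega_t)$. Sums in this step run over $n/2<t\le n$. They have at least $n/2$ terms, and $\sum1/t\le1$.

Condition on the multiset $\{\omega_1,\dots,\omega_t\}$ and on $\omega_{t+1},\dots,\omega_n$. This determines $X_{t+1},\dots,X_n$. By exchangeability and Lemma A.3, the conditional mean of $X_t$ is at most $d/t$. Using $e^y\le1+2y$ on $[0,1]$, and removing the terms in increasing order of $t$, we get
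$$E\exp\Big(\sum X_t\Big)\le e^{2d}.$$
Given $\omega_1,\dots,\omega_{t-1}$, the mean of $X_t$ is $Pq_{t-1}$. Using $e^{-y}\le1-y/2$ on $[0,1]$, and removing the terms in decreasing order, we get
$$E\exp\Big(\sum\big(\tfrac12Pq_{t-1}-X_t\big)\Big)\le1.$$
By Cauchy–Schwarz, $E\exp(\frac14\sum Pq_{t-1})\le e^d$.

Choose the prefix that minimizes $Pq_{t-1}$, and call its norm, density and function $G$, $\pi$ and $q$. They do not depend on $S''$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$nPq\le8(d+x).\tag{5}$$
Given $S'$, we have $E\exp(nP_{S''}q)\le\exp(2nPq)$. So, with probability at least $1-e^{-x}$,
$$nP_{S''}q\le2nPq+x.\tag{6}$$

*Step 2: a smoothed bound.* Define
$$\Phi(u)=n\eta\big[(P-P_{S''})\psi(u)-\eta P_{S''}|\psi(u)|\big].$$
Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, and $\psi^2\le|\psi|$, we have
$$P\exp\big(-\eta\psi(u)-\eta^2|\psi(u)|\big)\le1-\eta P\psi(u)\le e^{-\eta P\psi(u)}.$$
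Hence $Ee^{\Phi(u)}\le1$ for each fixed $u$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-x}$,
$$E_{\xi\sim\pi}\,e^{\Phi(\xi/\eta^2)}\le e^x.\tag{7}$$

Assume (5)–(7), and take any $u\in U$. Substitute $\xi+\eta^2u$ for $\xi$ in the integral (7). Since $G$ is a norm, $\pi(\xi+\eta^2u)\ge e^{-\eta^2G(u)}\pi(\xi)$. Jensen's inequality then gives
$$E_\pi\Phi(u+\xi/\eta^2)\le x+\eta^2G(u).$$

*Step 3: removing the smoothing.* At every world,
$$|\psi(u+\xi/\eta^2)-\psi(u)|\le\min\{2,|\xi|/\eta^2\}\le2\eta^{-2}(1-e^{-|\xi|}),$$
and the $\pi$-mean of the right side is $2\eta^{-2}q$. Therefore
$$\Phi(u)\le x+\eta^2G(u)+\frac{2n}\eta\Big(Pq+\frac32P_{S''}q\Big)\le\eta^2G(u)+\frac{68(d+x)}\eta,$$
where the last step uses (5) and (6). As $G(u)\le\tau\|u\|+nP_{S'}|u|$, division by $n\eta$ gives
$$(P-P_{S''})\psi(u)\le\eta P_{S''}|u|+\eta P_{S'}|u|+\frac{\eta\tau\|u\|}n+\frac{68(d+x)}{\eta^2n}.$$

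The event that this holds for all $u$ has probability at least $1-3e^{-x}$. These events decrease as $\tau\downarrow0$, so the same is true for $\tau=0$. Exchanging the two halves and averaging the two inequalities proves the lemma. ∎

### A.3 Comparing and selecting candidates

**Lemma A.5** *Fix $\mathcal D_0$ and any function $g:\Omega\to[0,1]$. Let $S$ consist of an even number of independent worlds. With probability at least $1-6e^{-x}$,*
$$PY_S-\tfrac18P|Y_S-g|\le\mu+(P_S-P)(\hat f-g)+\frac{C(k+x)}{|S|}.\tag{8}$$

**Proof:** Let $U$ be spanned by $g$ and the functions $f_w$, so that $d\le k+1$. Put
$$h_\omega(y)=\min\{1,\max\{0,g(\omega)+y\}\}-g(\omega),\qquad\psi_\omega=\tfrac12\big(h_\omega-\tfrac18|h_\omega|\big).$$
Apply Lemma A.4 with $\eta=1/32$ at $u=f_{w_S}-g$. Writing $h=Y_S-g$, we obtain
$$P\big(h-\tfrac18|h|\big)\le P_S\big(h-\tfrac18|h|+\tfrac18|u|\big)+\frac{C(k+x)}{|S|}.$$
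On $S$ we have $f_{w_S}\ge0$ by (1), so $u=h+z$ with $z\ge0$. There, $h-\frac18|h|+\frac18|u|\le h+z/8\le u$. Finally, $\hat w$ is feasible for (2), so $P_Su\le P_S(\hat f-g)$. Adding $Pg$ to both sides gives (8). ∎

Call a sample $A$ *good for $g$* if $(P_A-P)(\hat f-g)\le2/|A|$. When $\mu\le1$, the function $(\hat f+1-g)/2$ is nonnegative with mean at most 1. Feige's inequality then gives
$$\Pr(A\text{ is good for }g)\ge1/13.\tag{9}$$

**Lemma A.6** *Fix functions $Y_1,\dots,Y_M:\Omega\to[0,1]$. Let $\mathcal D_3$ consist of $n$ independent worlds, and let $(a,b)$ minimize $P_{\mathcal D_3}J_{1/4}(Y_a,Y_b)$. With probability at least $1-M^3e^{-x}$,*
$$P\min(Y_a,Y_b)\le\min_{i,j}PJ_{1/8}(Y_i,Y_j)+16x/n.$$

**Proof:** For any fixed triple $(a,b,l)$, put
$$\Delta_l=|Y_a-Y_l|+|Y_b-Y_l|,\qquad W_l=\min(Y_a,Y_b)-Y_l+\Delta_l/4.$$
Then $|W_l|\le\min\{3/2,\,5\Delta_l/4\}$, so $W_l^2\le2\Delta_l$. From $e^y\le1+y+y^2$ for $|y|\le1$, we get
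$$Pe^{-W_l/16}\le\exp\big(-(PW_l-P\Delta_l/8)/16\big).$$
Markov's inequality and a union bound show that, with the stated probability, every triple satisfies
$$PW_l-P\Delta_l/8\le P_{\mathcal D_3}W_l+16x/n.$$

Now $W_l=2J_{1/4}(Y_a,Y_b)-J_{1/4}(Y_a,Y_l)-J_{1/4}(Y_l,Y_b)$. For the selected pair, this gives $P_{\mathcal D_3}W_l\le0$ for every $l$. Hence
$$P\min(Y_a,Y_b)\le PY_l-P\Delta_l/8+16x/n.$$
Average this over $l=i$ and $l=j$, and use $\Delta_i+\Delta_j\ge2|Y_i-Y_j|$. ∎

### A.4 Completing the proofs

**Proof of Theorem 4.1:** Note that $r\le11(k+\ln(1/\delta))$. If $\ell=0$, then $m<208r$, and (3) holds for every clipped function once $C$ is large enough. Otherwise $r\ell\ge m/208$. The number of candidates is
$$M=2\binom{26r}r\le2(26e)^r\le e^{5r}=O(\delta^{-20}).$$

We claim that, with probability at least $1-2e^{-r/4}-6e^{-r}$, some two candidates have scores $Y,Y'$ with
$$PJ_{1/8}(Y,Y')\le\mu+C(k+r)/m.\tag{10}$$
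This is trivial if $\mu>1$, so assume $\mu\le1$.

For $i=1,2$, let $g_i$ be a score of smallest $P$-mean among the candidates from $\mathcal D_i$, with ties broken in a fixed order. It depends only on $\mathcal D_0$ and $\mathcal D_i$. Condition on these two samples. By (9), the blocks of $\mathcal D_{3-i}$ are independently good for $g_i$, and the expected number of good blocks is at least $2r$. By the Chernoff bound, fewer than $r$ are good with probability at most $e^{-r/4}$.

Under the same conditioning, apply Lemma A.5 with $g=g_i$ and $x=6r$ to every union of $r$ blocks of $\mathcal D_{3-i}$. Over both values of $i$, these applications fail with total probability at most $6Me^{-6r}\le6e^{-r}$.

Suppose that none of these failures occurs, and choose $i$ with $Pg_i\le Pg_{3-i}$. Let $S$ be a union of $r$ blocks of $\mathcal D_{3-i}$ that are good for $g_i$. Then $(P_S-P)(\hat f-g_i)\le2/\ell$ and $Pg_i\le PY_S$. By (8),
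$$PJ_{1/8}(g_i,Y_S)\le PY_S-\tfrac18P|Y_S-g_i|\le\mu+\frac2\ell+\frac{C(k+6r)}{r\ell},$$
which proves (10).

Next apply Lemma A.6 with $x=16r$, and apply Lemma A.2 to every candidate with $x=6r$. These add at most $2e^{-r}$ to the failure probability, for a total of at most $10e^{-r/4}\le\delta$. Outside the failure events, the selected pair satisfies
$$P\min(Y_w,Y_{w'})-\mu+2\operatorname{viol}(w)+2\operatorname{viol}(w')\le C(k+r)/m.$$
Lemma A.1 now gives (3). ∎

**Proof of Theorem 4.3:** As above, the claims are trivial when rounding leaves a part empty. Otherwise, rounding changes sizes by at most a constant factor.

(a) Condition on $\mathcal D_0$ and $S_2$, and apply Lemma A.5 to $S_1$ with $g=Y_{S_2}$. The term $(P_{S_1}-P)(\hat f-g)$ has mean zero. Integrating the tail bound over $x$ gives
$$E\big[PY_{S_1}-\tfrac18P|Y_{S_1}-Y_{S_2}|\big]\le\mu+Ck/m.$$
By symmetry, the left side equals $E[PJ_{1/8}(Y_{S_1},Y_{S_2})]$, which is at least $E[P\min(Y_{S_1},Y_{S_2})]$. Integrating Lemma A.2 gives $E[\operatorname{viol}(w_{S_i})]\le Ck/m$. Now take expectations in Lemma A.1.

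(b) Suppose first that $\mu\le1$. Fix $i$, and condition on $\mathcal D_0$ and $S_i$. With probability at least $1/13-6e^{-6}>1/26$, another part $S_j$ is both good for $g=Y_{S_i}$ and satisfies (8) with $x=6$. These events are conditionally independent over $j\ne i$. So every $i$ has such a $j$, except with probability at most
$$Te^{-(T-1)/26}\le52\,e^{-(T-1)/52}\le\delta/3.$$
Taking the $i$ that minimizes $PY_{S_i}$ gives $PJ_{1/8}(Y_{S_i},Y_{S_j})\le\mu+CkT/m$. This inequality is trivial if $\mu>1$. To finish, apply Lemma A.6 with $x=\ln(3T^3/\delta)$, Lemma A.2 to each candidate with $x=\ln(3T/\delta)$, and Lemma A.1. ∎

## B Proofs of Theorems 3.1 and 4.2

All the lower bounds use one schema, with $k/2$ classes. Each object has a bit $X$, a single action, and reward $R_{max}X$. It also has a set-valued link, which either contains the object itself or is empty. We call the object *active* in the first case and *idle* in the second. Its next bit is 1 if it is active and 0 if it is idle. The scope of each class is the object's own bit, so there are $k$ parameters $w_{j,0},w_{j,1}$. Initial states are uniform.

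Let $Q=\gamma HR_{max}$, and let $a(\omega)$ be the number of active objects. Then
$$\mathcal V^*_\omega=R_{max}\sum_oX_o+Q\,a(\omega).$$
For any $w$, put $v_j=(w_{j,0}+w_{j,1}-R_{max})/2$. The mean of $\mathcal V^w_\omega-\mathcal V^*_\omega$ over initial states is
$$\rho(\omega)=\sum_ov_{\mathrm{class}(o)}-Q\,a(\omega).$$
So the error of $\mathcal V^w$ in $\omega$ is at least $|\rho(\omega)|$.

Conversely, given $v$, take $w_{j,0}=v_j$ and $w_{j,1}=v_j+R_{max}$. Then $\mathcal V^w_\omega-\mathcal V^*_\omega$ is the constant $\rho(\omega)$, and $w\in F_\omega$ exactly when $\rho(\omega)\ge0$.

**Proof of Theorem 3.1(a):** Let $d=k/2-1$, and number the classes $1,\dots,d+1$. We use the following worlds:

- $\omega_0$ has one active object of class 1.
- For $1\le j\le d$, $\omega_j$ has two idle objects of class $j$ and one idle object of class $j+1$.
- $\omega'$ has one idle object of class $d+1$.

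Two distributions $P_+$ and $P_-$ both give mass $2^{-j-1}$ to $\omega_j$ for $0\le j<d$. The remaining mass $2^{-d}$ goes to $\omega_d$ under $P_+$, and to $\omega'$ under $P_-$.

The choice $v_j=(-2)^{j-1}Q$ makes $\rho$ vanish on the support of $P_+$. Changing $v_{d+1}$ to 0 does the same for $P_-$. So $\operatorname{err}(\widehat{\mathcal V})=0$ under both.

For any $w$, a telescoping sum gives
$$\sum_{j=0}^d(-2)^{-j}\rho(\omega_j)-(-2)^{-d}\rho(\omega')=-Q.$$
The errors of $\mathcal V^w$ under $P_+$ and $P_-$ therefore sum to at least
$$\sum_{j=0}^d2^{-j}|\rho(\omega_j)|+2^{-d}|\rho(\omega')|\ge Q.$$

If $m\le2^{d-1}$, the sample avoids $\omega_d$ and $\omega'$ with probability at least $1/2$. Given this event, the output has the same law under both distributions. Under one of them, its error is at least $Q/2$ with conditional probability at least $1/2$. ∎

**Proof of Theorem 3.1(b):** We use Assouad's method [3]. Group the classes into $d=k/4$ pairs. Let $\tau=\frac12\sqrt{d/m}\le\frac12$ and $\theta\in\{\pm1\}^d$. Under $P_\theta$, pair $j$ contributes three worlds:

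- a lone idle object of its first class, with mass $(1+\theta_j\tau)/(4d)$;
- a lone idle object of its second class, with mass $(1-\theta_j\tau)/(4d)$;
- one object of each class, only the first active, with mass $1/(2d)$.

In each pair, set $v=Q$ on the class that is less often alone, and $v=0$ on the other. This is feasible, so $\operatorname{err}(\widehat{\mathcal V})\le(1-\tau)Q/4$.

Let $\alpha_j,\beta_j,\zeta_j$ be the errors of a clipped class-based function in the three worlds. We claim that
$$\alpha_j+\beta_j+\zeta_j\ge Q.\tag{11}$$
It suffices to check this for fixed values of the two bits, and then average. If either of the two relevant weights is at least $HR_{max}$, the error for that lone object is at least $HR_{max}-R_{max}=Q$. Otherwise, the clipped values of the lone objects are the positive parts of the weights. The clipped value of the third world is at most their sum, while its true value exceeds the sum of their true values by $Q$. This proves (11).

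By (11), the contribution of pair $j$ to the error exceeds $(1-\tau)Q/(4d)$ by at least $\tau(\alpha_j+\zeta_j)/(2d)$ if $\theta_j=1$, and by at least $\tau(\beta_j+\zeta_j)/(2d)$ if $\theta_j=-1$. These two quantities are nonnegative and sum to at least $\tau Q/(2d)$.

The Kullback–Leibler divergence between two distributions that differ only in $\theta_j$ is
$$\frac\tau{2d}\ln\frac{1+\tau}{1-\tau}\le\frac{2\tau^2}d.$$
By Pinsker's inequality, the laws of the two samples are within total variation distance $\sqrt{m\tau^2/d}=1/2$. For uniform $\theta$, each pair thus contributes an expected excess of at least $\frac12\cdot\frac12\cdot\tau Q/(2d)$. The total is at least $\tau Q/8=Q\sqrt{k/m}/32$, and some $\theta$ attains this average. ∎

**Proof of Theorem 4.2:** Let $d=k/2-1\ge k/4$, and number the classes $0,\dots,d$. For $p\in(0,1]$, take a function $h$ of the size that attains $\Gamma(p)$ and has mean $p$.

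For $\theta\in\{0,1\}^d$, define $P_\theta$ as follows. Draw a size $n$ from the given distribution. With probability $1-h(n)$, the world has $n$ idle objects of class 0. Otherwise, pick $j$ uniformly from $\{1,\dots,d\}$. The world then has $n$ objects of class $j$, all active if $\theta_j=1$ and all idle if $\theta_j=0$. The choice $v_0=0$, $v_j=Q\theta_j$ shows that $\operatorname{err}(\widehat{\mathcal V})=0$.

A count-based function takes the same values in the active and idle versions of a world, whose true values differ by $nQ$. Let $e_j^0$ and $e_j^1$ be the contributions of class $j$ to its error when $\theta_j=0$ and $\theta_j=1$. Then
$$e_j^0+e_j^1\ge Q\,\Gamma(p)/d.\tag{12}$$

First take $p=p_1=\min\{1,d/(2m)\}$, with $\theta$ uniform. Class $j$ is absent from the sample with probability at least $1/2$, and given this event, $\theta_j$ is uniform and independent of the output. By (12), class $j$ contributes at least $Q\Gamma(p_1)/(2d)$ with probability at least $1/4$. The fraction of such classes has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Hence, for some $\theta$, the error is at least $Q\Gamma(p_1)/16$ with probability at least $1/7>\delta$.

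Next take $p=p_2=\min\{1/2,\ \ln(1/(4\delta))/(2m)\}$, with $\theta$ all zeros or all ones. The sample contains only class 0 with probability $(1-p_2)^m\ge e^{-2p_2m}\ge4\delta$. Given this event, the output has the same law in both cases. Summing (12) over $j$ shows that, in one of the cases, the error is at least $Q\Gamma(p_2)/2$ with probability at least $2\delta$.

Since $\delta\le1/8$, we have $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. Therefore
$$\max\{p_1,p_2\}\ge\frac1{16}\min\Big\{1,\frac{k+\ln(1/\delta)}m\Big\}.$$
The function $\Gamma$ is nondecreasing and concave, vanishes at 0, and is constant beyond 1. So $\Gamma(\max\{p_1,p_2\})\ge\frac1{16}\Gamma\big((k+\ln(1/\delta))/m\big)$. Using the construction with the larger of $p_1$ and $p_2$ proves the theorem. ∎
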